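\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}

\title{The shape of noncentral gamma sums and differences without tail asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt and Ouimet determined when the difference of two independent noncentral gamma random variables has a log-convex density on a half-line. They also gave a sufficient condition for log-concavity, which is necessary in the central case, and a companion theorem for sums. Their proofs rest on asymptotic formulas for the tails of the densities. We give short elementary proofs of both theorems in full. All the tail formulas are replaced by one comparison of the moment generating function with a simple pole, and no theory of Bessel functions is used.
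\end{abstract}

\section{Introduction}\label{sec:intro}

Let $a,b>0$ and $\lambda\geq0$. The noncentral gamma distribution $\Gamma(a,b,\lambda)$ is the mixture of the gamma distributions with scale $b$ and shapes $a+k$, $k\geq0$, under the Poisson weights $e^{-\lambda}\lambda^k/k!$; see \cite{Mathai,Patnaik}. Its density vanishes on $(-\infty,0]$, and for $x>0$ it equals
\begin{equation}\label{eq:density}
f_{a,b,\lambda}(x)=b^{-a}x^{a-1}e^{-\lambda-x/b}\,g(\lambda x/b),
\qquad\text{where}\quad g(z)=\sum_{k=0}^{\infty}\frac{z^k}{k!\,\Gamma(a+k)}.
\end{equation}
Integrating term by term shows that $G\sim\Gamma(a,b,\lambda)$ satisfies
\begin{equation}\label{eq:mgf}
\EE[e^{tG}]=(1-bt)^{-a}\exp\left(\frac{\lambda bt}{1-bt}\right),\qquad t<1/b,
\end{equation}
and that $\EE[e^{G/b}]=\infty$.

Gaunt and Ouimet \cite[Theorems 2.3 and 2.4]{GO} studied the shape of the densities of $G_1-G_2$ and $G_1+G_2$, for independent $G_i\sim\Gamma(a_i,b_i,\lambda_i)$. They showed in particular that the density of the difference is log-convex on $(0,\infty)$ exactly when $\lambda_1=0$ and $a_1\leq1$. Their results apply to products of correlated normal variables and to the variance-gamma and McKay Type I distributions.

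Most of the work in \cite{GO} goes into the necessity of the conditions. Four tail formulas are derived for this purpose: for a single noncentral density, for a difference with $\lambda_1>0$, for a difference with $\lambda_1=0$, and for a central sum. The first two use the expansion of the modified Bessel function at infinity, and in the second this expansion must be carried through a convolution integral. The other two use dominated convergence. Complete expansions of such tails are given in \cite{GS}.

The aim of this note is to prove both theorems without finding the tail of any density. Suppose that a moment generating function $M$ is finite on $[0,1/b)$ and infinite at $1/b$. If the density is log-convex on $(0,\infty)$, then $M(t)$ blows up at most as fast as $(1-bt)^{-1}$ when $t\uparrow1/b$. If the density is log-concave there, then $M(t)$ blows up at least that fast. The rate of blow-up is visible in \eqref{eq:mgf}, and an independent summand $Y$ with $\EE[e^{Y/b}]<\infty$ does not change it. One argument, Lemma~\ref{lem:necessity}, therefore covers all four situations.

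The lemma is proved by comparing the log-density with a secant. Secants are also used in \cite[Lemma 2.1]{GO}, where the input is a tail formula. The closest precedent that we know is in Lucic \cite[Appendix B]{Lucic}, who combines secants with exponential moments near the critical exponent to disprove log-concavity of the density of integrated variance in certain Heston models. The log-concave half of our lemma is an argument of the same kind.

For sufficiency we claim no new idea. Log-convexity comes from H\"older's inequality, as in \cite{GO}. Log-concavity comes from two classical facts, which \cite{GO} quotes from \cite{Yu} and \cite{Prekopa}. We prove each by a single identity, so that no shape theorem has to be imported. Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

A function $w:I\to[0,\infty)$ on an interval $I$ is log-concave if
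\[
w(\theta x+(1-\theta)y)\geq w(x)^{\theta}w(y)^{1-\theta},\qquad x,y\in I,\quad 0<\theta<1.
\]
A positive function is log-convex if it satisfies the opposite inequality. A density is said to have one of these properties if some version of it does. On an open interval where it is positive, that version is the continuous one.

Our first lemma takes the place of the tail formulas.

\begin{lemma}[Necessary conditions]\label{lem:necessity}
Let $G\sim\Gamma(a,b,\lambda)$, and let $Y$ be a real random variable, independent of $G$, with $\EE[e^{Y/b}]<\infty$. Suppose that the density $p$ of $G+Y$ is positive on $(0,\infty)$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item If $p$ is log-convex on $(0,\infty)$, then $\lambda=0$ and $a\leq1$.
\item If $p$ is log-concave on $(0,\infty)$ and $\lambda=0$, then $a\geq1$.
\end{enumerate}
\end{lemma}

The second lemma contains the two classical facts. Part (i) is due to Karlin \cite{Karlin}; Yu \cite{Yu} obtains it from the monotonicity of a ratio of Bessel functions \cite{SA}. Our proof is Chebyshev's pairing argument, a standard tool for quotients of power series (see \cite{BK,Derbazi}). Part (ii) is the closure of log-concavity under convolution \cite{Lekkerkerker,Prekopa}, and its proof is the $2\times2$ case of the basic composition formula \cite{Karlin}.

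\begin{lemma}[Two classical log-concavity facts]\label{lem:classical}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item If $a\geq1$, then $f_{a,b,\lambda}$ is bounded and log-concave on $\R$.
\item If $u$ and $v$ are bounded log-concave densities on $\R$, then $p(x)=\int_{\R}u(x+y)v(y)\,\rd y$ is log-concave on every interval on which it is positive.
\end{enumerate}
\end{lemma}

From now on, $G_1$ and $G_2$ are independent, and $G_i\sim\Gamma(a_i,b_i,\lambda_i)$ with $a_i,b_i>0$ and $\lambda_i\geq0$. We write $f_i$ for the density of $G_i$ and $p_{\pm}$ for the density of $G_1\pm G_2$. The main theorem concerns the difference.

\begin{theorem}[Differences; {\cite[Theorem 2.3]{GO}}]\label{thm:difference}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item Log-convexity of $p_-$ on $(0,\infty)$ holds exactly when $\lambda_1=0$ and $a_1\leq1$.
\item Log-convexity of $p_-$ on $(-\infty,0)$ holds exactly when $\lambda_2=0$ and $a_2\leq1$.
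\item The condition $\min\{a_1,a_2\}\geq1$ is sufficient for log-concavity of $p_-$ on $\R$.
\item When $\lambda_1=\lambda_2=0$, the condition in {\rm(iii)} is also necessary.
\end{enumerate}
\end{theorem}

The same lemmas give the companion theorem for the sum.

\begin{theorem}[Sums; {\cite[Theorem 2.4]{GO}}]\label{thm:sum}
On the interval $(0,\infty)$, the density $p_+$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item For $\lambda_1=\lambda_2=0$, it is log-convex exactly when $a_1+a_2\leq1$.
\item It is log-concave whenever $\min\{a_1,a_2\}\geq1$.
\item For $b_1=b_2$, it is log-concave exactly when $a_1+a_2\geq1$, and log-convex exactly when $\lambda_1=\lambda_2=0$ and $a_1+a_2\leq1$.
\item For $\lambda_1=\lambda_2=0$, $a_1=a_2$ and $b_1\neq b_2$, it is log-concave exactly when $a_1\geq1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The corollaries in \cite{GO} are deduced from these two theorems, except for one step in the variance-gamma case. There a tail formula is used again, to exclude log-concavity on a single half-line when the common shape of two central variables is less than one. That step is Lemma~\ref{lem:necessity}(ii), applied to $G_1-G_2$ and to $G_2-G_1$.
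\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:necessity}}

Dividing $G$ and $Y$ by $b$, we may assume that $b=1$. Put $M(t)=\EE[e^{t(G+Y)}]$. Then $M(1)=\infty$, and \eqref{eq:mgf} gives
\begin{equation}\label{eq:pole}
(1-t)M(t)=(1-t)^{1-a}\,e^{\lambda t/(1-t)}\,\EE[e^{tY}],\qquad 0\leq t<1.
\end{equation}
The last factor lies between the constants $\EE[\min\{1,e^Y\}]>0$ and $\EE[\max\{1,e^Y\}]<\infty$. Fix $y>1$, and define $s\in\R$ by $p(y)=p(1)e^{-s(y-1)}$.

(i) To the right of $y$, the convex function $\log p$ lies above its secant through $1$ and $y$, that is,
\begin{equation}\label{eq:secant}
p(x)\geq p(1)e^{-s(x-1)},\qquad x\geq y.
\end{equation}
Since $M$ is finite on $[0,1)$, this forces $s\geq1$. Thus $p(y)\leq p(1)e^{1-y}$ for every $y>1$. The event $\{G+Y\leq1\}$ contributes at most $e$ to $M(t)$, so
\[
(1-t)M(t)\leq e+(1-t)\int_1^{\infty}e^{ty}p(1)e^{1-y}\,\rd y=e+p(1)e^t,\qquad 0\leq t<1.
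\]
Hence \eqref{eq:pole} stays bounded as $t\uparrow1$, which requires $\lambda=0$ and $a\leq1$.

(ii) Now \eqref{eq:secant} is reversed, and $M(1)=\infty$ forces $s\leq1$. Thus $p(y)\geq p(1)e^{1-y}$ for every $y>1$, and the same integral gives $(1-t)M(t)\geq p(1)e^t$. Hence \eqref{eq:pole} does not tend to zero as $t\uparrow1$. When $\lambda=0$, this requires $a\geq1$. \qed

\subsection{Proof of Lemma~\ref{lem:classical}}

(i) For $z>0$, let $c_k=z^k/(k!\,\Gamma(a+k))$. Differentiating the power series in \eqref{eq:density} gives
\[
g=\sum_k c_k,\qquad zg'=\sum_k kc_k,\qquad g'=\sum_k\frac{c_k}{a+k},\qquad zg''=\sum_k\frac{kc_k}{a+k}.
\]
Multiplying these series and pairing the terms $(j,k)$ and $(k,j)$, we get
\[
z\big((g')^2-gg''\big)=\sum_{j,k}\frac{j-k}{a+k}\,c_jc_k=\sum_{j<k}\frac{(j-k)^2}{(a+j)(a+k)}\,c_jc_k\geq0.
\]
So $g$ is log-concave on $(0,\infty)$. For $a\geq1$, every factor of $f_{a,b,\lambda}$ in \eqref{eq:density} is therefore log-concave on $(0,\infty)$, and extension by zero preserves log-concavity. Moreover, $f_{a,b,\lambda}\leq1/b$. Indeed, each gamma density in the mixture has a shape $\alpha\geq1$, and
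\[
b^{\alpha}\Gamma(\alpha)\geq\int_x^{\infty}y^{\alpha-1}e^{-y/b}\,\rd y\geq b\,x^{\alpha-1}e^{-x/b},\qquad x>0.
\]

(ii) Fix $h>0$. For a log-concave function $w$ on $\R$, put
\[
\Delta_w(y,z)=w(y+h)w(z)-w(y)w(z+h).
\]
If $y<z$, the points $y+h$ and $z$ lie between $y$ and $z+h$ and have the same sum as these endpoints. Multiplying the two log-concavity inequalities gives $\Delta_w(y,z)\geq0$. By antisymmetry, $\Delta_w(y,z)\leq0$ if $y>z$. Consequently, for every $x\in\R$,
\[
0\leq\frac12\iint_{\R^2}\Delta_u(x+y,x+z)\,\Delta_v(y,z)\,\rd y\,\rd z=p(x)^2-p(x-h)p(x+h),
\]
where the equality follows by expanding the product. The function $p$ is continuous, being the convolution of a bounded function and an integrable one. On an interval where $p>0$, the function $\log p$ is thus continuous and midpoint concave, hence concave. \qed

\subsection{Proof of Theorem~\ref{thm:difference}}

The density $p_-(x)=\int_0^{\infty}f_1(x+y)f_2(y)\,\rd y$ is positive on $\R$. Lemma~\ref{lem:necessity}, applied with $(G,Y)=(G_1,-G_2)$ and with $(G,Y)=(G_2,-G_1)$, gives the necessity in (i), (ii) and (iv). Lemma~\ref{lem:classical}, with $u=f_1$ and $v=f_2$, gives (iii).

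For the sufficiency in (i), let $\lambda_1=0$ and $a_1\leq1$. Then $f_1$ is a multiple of $x^{a_1-1}e^{-x/b_1}$, so it is decreasing and log-convex on $(0,\infty)$. In particular $p_-\leq f_1<\infty$ there. For $x,x'>0$ and $0<\theta<1$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
p_-(\theta x+(1-\theta)x')\leq\int_0^{\infty}f_1(x+y)^{\theta}f_1(x'+y)^{1-\theta}f_2(y)\,\rd y\leq p_-(x)^{\theta}p_-(x')^{1-\theta}.
\end{equation}
Exchanging $G_1$ and $G_2$ gives the sufficiency in (ii). \qed

\begin{remark}
The proof of (i) uses nothing about the law of $G_2$ except that $G_2\geq0$. Part (i) therefore holds for the density $x\mapsto\EE[f_1(x+W)]$ of $G_1-W$, where $W$ is any nonnegative random variable independent of $G_1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sum}}

The density $p_+(x)=\int_0^xf_1(x-y)f_2(y)\,\rd y$ is positive on $(0,\infty)$. A convex function on $(0,\infty)$ lies above an affine function, so it cannot tend to $-\infty$ at $0$. Likewise, a concave function cannot tend to $+\infty$ at $0$.

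(i) As in \cite{GO}, the substitution $y=rx$ gives, with a constant $C>0$,
\[
p_+(x)=C\int_0^1x^{a_1+a_2-1}e^{-x((1-r)/b_1+r/b_2)}(1-r)^{a_1-1}r^{a_2-1}\,\rd r.
\]
If $a_1+a_2\leq1$, the integrand is log-convex in $x$, and H\"older's inequality applies as in \eqref{eq:holder}. If $a_1+a_2>1$, then bounding the exponential by $1$ shows that $\log p_+(x)\to-\infty$ as $x\downarrow0$, so $\log p_+$ is not convex.

(ii) Apply Lemma~\ref{lem:classical} with $u=f_1$ and $v(y)=f_2(-y)$.

(iii) By \eqref{eq:mgf}, we have $G_1+G_2\sim\Gamma(a_1+a_2,b_1,\lambda_1+\lambda_2)$. The condition for log-convexity is sufficient by part (i), and necessary by Lemma~\ref{lem:necessity}(i) with $Y=0$. The condition for log-concavity is sufficient by Lemma~\ref{lem:classical}(i). It is necessary because, for $a_1+a_2<1$, formula \eqref{eq:density} shows that $\log p_+(x)\to+\infty$ as $x\downarrow0$.

(iv) Sufficiency is contained in part (ii). For necessity, label the variables so that $b_1>b_2$. Then $\EE[e^{G_2/b_1}]<\infty$ by \eqref{eq:mgf}, and Lemma~\ref{lem:necessity}(ii) with $(G,Y)=(G_1,G_2)$ gives $a_1\geq1$. \qed

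\begin{thebibliography}{99}

\bibitem{BK} Biernacki, M. and Krzy\.z, J. On the monotonity of certain functionals in the theory of analytic functions. \emph{Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A} \textbf{9} (1955), 135--147.

\bibitem{Derbazi} Derbazi, Z. A probabilistic sign rule for quotients of positive series and integral transforms. arXiv:2607.02511, 2026.

\bibitem{GO} Gaunt, R. E. and Ouimet, F. Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499, 2026.

\bibitem{GS} Gaunt, R. E. and Sutcliffe, H. L. The non-central gamma sum and difference distributions: exact distribution and asymptotic expansions. arXiv:2605.15386, 2026.

\bibitem{Karlin} Karlin, S. \emph{Total Positivity}, Vol.~I. Stanford University Press, Stanford, 1968.

\bibitem{Lekkerkerker} Lekkerkerker, C. G. A property of logarithmic concave functions. I, II. \emph{Indag. Math.} \textbf{15} (1953), 505--521.

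\bibitem{Lucic} Lucic, V. (Convex) order restored: Gatheral's conjecture in uncorrelated models. arXiv:2612.07824, 2026.

\bibitem{Mathai} Mathai, A. M. On noncentral generalized Laplacianness of quadratic forms in normal variables. \emph{J. Multivar. Anal.} \textbf{45} (1993), 239--246.

\bibitem{Patnaik} Patnaik, P. B. The non-central $\chi^2$- and $F$-distributions and their applications. \emph{Biometrika} \textbf{36} (1949), 202--232.

\bibitem{Prekopa} Pr\'ekopa, A. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} (1973), 335--343.

\bibitem{SA} Saxena, K. M. L. and Alam, K. Estimation of the non-centrality parameter of a chi squared distribution. \emph{Ann. Statist.} \textbf{10} (1982), 1012--1016.

\bibitem{Yu} Yu, Y. The shape of the noncentral chi-square density. arXiv:1106.5241, 2011.

\end{thebibliography}
\end{document}
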